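\documentclass[twocolumn]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\eq}{\triangleq}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vz}{\boldsymbol{0}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Stability of Sparse Packetized Predictive Control under Bounded
Dropouts via Monotone Partial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a noise-free, reachable, single-input linear plant which receives
packets of $N$ future inputs over a channel that loses at most $N-1$ packets
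in a row, the first packet being delivered. Nagahara, Quevedo and
\O stergaard choose each packet by $\ell^0$ minimization under a quadratic
constraint, and give a Riccati-based choice of weights for which the loop is
asymptotically stable. We present a short, self-contained proof of their
theorem. The Riccati equation makes the predicted cost nondecreasing in the
horizon, so the constraint directly bounds every predicted state. This
replaces the least-squares decomposition and the error propagation of the
published proof. The same argument gives an explicit exponential rate and a
weaker tuning condition, which does not involve $N$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
In \emph{packetized predictive control} (PPC), a controller guards against
packet-dropouts by sending several future inputs at once, and the actuator
keeps them in a buffer; see, e.g., \cite{Bem98,QueNes11}. Long packets are
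costly on a rate-limited network. For this reason, Nagahara, Quevedo and
\O stergaard \cite{NQO12} proposed to send the sparsest packet whose predicted
quadratic cost stays within a budget. Their main result
\cite[Theorem~4.2]{NQO12} is a choice of weights that makes the noise-free
networked control system (NCS) asymptotically stable, as long as the buffer
never runs out.

The proof was left out of \cite{NQO12} and appeared in the journal version
\cite[Section~IV-B]{NQO14}. It is the simplest earlier proof known to us. It
splits a feasible packet into the least-squares packet and an error, and
identifies the former with a Riccati feedback. The error is then rewritten as
a sequence of input perturbations. Each of these is bounded by an eigenvalue
estimate, and the bounds are propagated along the horizon by a geometric sum.
The result was later extended to delays \cite{BNO19} and to disturbances
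\cite{BNO21}; the analysis in \cite{BNO21} is built on the same lemmas.

The purpose of this note is to show that all of these steps can be dropped.
We truncate the predicted cost at step $j$ and observe that the result is
nondecreasing in $j$. A budget for the whole horizon is therefore a budget for
each initial part of it, which is what dropouts call for. The tuning
constants of \cite{NQO12} enter only in checking that the budget is below the
current value of the Lyapunov function.

The ingredients are known. The quadratic Lyapunov function and the one-step
Riccati relation both occur in the proof of \cite[Lemma~13]{NQO14}. Examining
the loop at the instants of successful transmission follows
\cite{QueNes11,NQO14}. That incurred cost plus optimal cost-to-go cannot
decrease is the classical verification argument of dynamic programming
\cite{Ber}, and related inequalities are used for predictive control with
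varying control horizons in \cite{GPSW10}. Our contribution is to apply this
monotonicity to the constraint of \cite{NQO12}. No result of these works is
assumed below.

Sections~\ref{sec:ppc} and~\ref{sec:design} recall the loop and the packet
design. Section~\ref{sec:stability} contains the theorem and its entire proof.
Section~\ref{sec:omp} records what the proof gives for suboptimal packets, and
Section~\ref{sec:examples} examines the boundary of the tuning condition.
Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation:}
Let $\N_0\eq\{0,1,2,\ldots\}$. The number of nonzero entries of a vector $\vv$
is $\|\vv\|_0$, and $\|\vv\|_S^2\eq\vv^\top S\vv$ for $S>0$. Inequalities
between symmetric matrices refer to definiteness. For symmetric $M$ and $S>0$,
the extreme eigenvalues $\lambda_{\min}(MS^{-1})$ and
$\lambda_{\max}(MS^{-1})$ are the minimum and the maximum of the Rayleigh
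quotient $\vv^\top M\vv/\vv^\top S\vv$ over $\vv\neq\vz$.

\section{Packetized Control over an Erasure Channel}
\label{sec:ppc}
The plant is
\begin{equation}
 \vx(k+1)=A\vx(k)+Bu(k),\quad k\in\N_0,
 \label{eq:plant}
\end{equation}
with $\vx(k)\in\R^n$, $u(k)\in\R$ and $(A,B)$ reachable; in particular,
$B\neq\vz$. As in the stability analysis of \cite{NQO12}, there is no plant
noise.

Fix a horizon $N\geq1$. At every instant $k$, the controller computes a packet
$\vu(\vx(k))\in\R^N$ and sends it over an erasure channel. Let
$k_0<k_1<\cdots$ be the instants at which a packet arrives. Starting at time
$k_i$, the actuator applies the entries of $\vu(\vx(k_i))$ in order, one per
instant, until the next arrival replaces them.

\section{Sparse Control Packets}
\label{sec:design}
A state $\vx$ and a packet $\vu=[u'_0,\ldots,u'_{N-1}]^\top$ determine the
predictions
\[
 \vx'_0=\vx,\quad \vx'_{i+1}=A\vx'_i+Bu'_i,\quad 0\leq i\leq N-1.
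\]
Given weights $P,Q,W>0$, we introduce the \emph{partial costs}
\[
 J_j\eq\|\vx'_j\|_P^2+\sum_{i=1}^{j-1}\|\vx'_i\|_Q^2,\quad j=1,\ldots,N,
\]
and call $\vu$ \emph{feasible} at $\vx$ if $J_N\leq\vx^\top W\vx$. The
controller of \cite{NQO12} sends a sparsest feasible packet:
\begin{equation}
 \vu(\vx)\in\argmin_{\vu\in\R^N}\|\vu\|_0
 ~~\text{subject to}~~J_N\leq\vx^\top W\vx.
 \label{eq:opt}
\end{equation}
Ties may be broken in any way.

\section{Stability Analysis}
\label{sec:stability}
The following assumption says that the buffer is never empty.

\begin{ass}[Bounded dropouts]
\label{ass:dropouts}
The first packet arrives, and at most $N-1$ packets are lost in a row. That is,
$k_0=0$ and $k_{i+1}-k_i\leq N$ for all $i\in\N_0$.
\end{ass}

To state the tuning rule, define the $n\times N$ matrices
\[
 \Phi_i\eq\begin{bmatrix}A^iB&\cdots&B&0&\cdots&0\end{bmatrix},
 \quad 0\leq i\leq N-1.
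\]
Let $\Phi$ have block rows $\Phi_0,\ldots,\Phi_{N-1}$, and put
\[
 G\eq\bar Q^{1/2}\Phi,\quad
 \bar Q\eq\mathrm{blockdiag}\{Q,\ldots,Q,P\}.
\]
Since $\Phi$ is block triangular with $B\neq\vz$ on the diagonal, we have
$G^\top G>0$. The next statement is \cite[Theorem~4.2]{NQO12}, with a decay
rate added.

\begin{thm}[Asymptotic Stability]
\label{thm:stability}
Let Assumption~\ref{ass:dropouts} hold, and let the weights satisfy the
following conditions:
\begin{enumerate}
\item $Q>0$ is arbitrary.
\item $P>0$ solves the Riccati equation%
\footnote{The theorem takes $P$ as given; the standard argument for its
existence is as follows. Let $\vx^\top P_t\vx$ be the least value of
$\sum_{k=0}^{t}\|\vx(k)\|_Q^2$ along \eqref{eq:plant} from $\vx(0)=\vx$. Then
$P_0=Q$, and $P_{t+1}$ is the right side of \eqref{eq:riccati} evaluated at
$P_t$. The sequence is nondecreasing. It is bounded because every state can be
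steered to $\vz$ in $n$ steps. Its limit $P\geq Q$ solves
\eqref{eq:riccati}.}
\begin{equation}
 P=Q+A^\top PA-\frac{A^\top PBB^\top PA}{B^\top PB}.
 \label{eq:riccati}
\end{equation}
\item The constants $\rho\in[0,1)$ and $c>0$ are
\[
 \begin{split}
 \rho&\eq1-\lambda_{\min}(QP^{-1}),\quad c\eq\frac{1-\rho^N}{1-\rho}\,c_1,\\
 c_1&\eq\max_{0\leq i\leq N-1}
   \lambda_{\max}\bigl\{\Phi_i^\top P\Phi_i(G^\top G)^{-1}\bigr\}.
 \end{split}
\]
\item $0<\E<(1-\rho)P/c$.
\item $W=P-Q+\E$.
\end{enumerate}
Then \eqref{eq:opt} has a solution at every state, and the resulting NCS is
globally asymptotically stable. More precisely,
$\gamma\eq\lambda_{\max}(WP^{-1})$ lies in $(0,1)$, and
\begin{equation}
 \|\vx(k)\|_P^2\leq\gamma^{k/N}\|\vx(0)\|_P^2,\quad k\in\N_0.
 \label{eq:rate}
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: the partial costs are monotone.}
The scalar quadratic $u\mapsto\|A\vx+Bu\|_P^2$ is least at $u=K\vx$, where
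$K\eq-B^\top PA/(B^\top PB)$. By \eqref{eq:riccati}, its least value is
$\vx^\top(P-Q)\vx$. Hence $P\geq Q$, which confirms that $\rho\in[0,1)$ and
$W>0$. Hence also, for $1\leq j<N$,
\[
 J_{j+1}-J_j=\|A\vx'_j+Bu'_j\|_P^2-{\vx'_j}^{\top}(P-Q)\vx'_j\geq0.
\]
Thus every packet satisfies
\begin{equation}
 \vx^\top(P-Q)\vx\leq J_1\leq J_2\leq\cdots\leq J_N,
 \label{eq:chain}
\end{equation}
with equality throughout for the packet given by $u'_i=K\vx'_i$. As $\E>0$,
this packet is feasible. As $\|\vu\|_0$ takes finitely many values,
\eqref{eq:opt} has a solution. By \eqref{eq:chain}, every feasible packet
satisfies
\begin{equation}
 \|\vx'_j\|_P^2\leq J_j\leq J_N\leq\vx^\top W\vx\leq\gamma\|\vx\|_P^2
 \label{eq:contraction}
\end{equation}
for $j=1,\ldots,N$.

\emph{Step 2: $\gamma<1$.}
Let $\ve\eq[0,\ldots,0,1]^\top\in\R^N$. Then $\Phi_i\ve=\vz$ for $i<N-1$ and
$\Phi_{N-1}\ve=B$, so
\[
 \ve^\top\Phi_{N-1}^\top P\Phi_{N-1}\ve=B^\top PB=\ve^\top G^\top G\ve.
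\]
This Rayleigh quotient equals one, so $c\geq c_1\geq1$. By the definition of
$\rho$, we obtain $\E<(1-\rho)P\leq Q$. Therefore $W<P$, that is, $\gamma<1$.

\emph{Step 3: the closed loop.}
Let $k_i<k\leq k_{i+1}$. Since $k-k_i\leq N$, the state $\vx(k)$ equals the
prediction $\vx'_{k-k_i}$ made at time $k_i$. By \eqref{eq:contraction} and
induction on $i$,
\[
 \|\vx(k)\|_P^2\leq\gamma\|\vx(k_i)\|_P^2\leq\gamma^{i+1}\|\vx(0)\|_P^2.
\]
Since $k\leq(i+1)N$, this proves \eqref{eq:rate}, which gives both Lyapunov
stability and convergence to the origin.
\end{proof}

\begin{rem}
\label{rem:c1}
The constant $c_1$ always equals one. Indeed, for $\vx=\vz$ we have
$\vx'_{i+1}=\Phi_i\vu$ and $J_N=\vu^\top G^\top G\vu$. Hence \eqref{eq:chain}
gives $\Phi_i^\top P\Phi_i\leq G^\top G$, so that $c_1\leq1$, and Step~2 gives
the reverse inequality. Thus $c=1+\rho+\cdots+\rho^{N-1}$. In \cite{NQO14},
this factor arises because the whole slack $\vx^\top\E\vx$ is allowed for at
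each prediction step. By \eqref{eq:chain}, a packet can spend it only once.
\end{rem}

\section{Suboptimal Packets and OMP}
\label{sec:omp}
In \cite{NQO12}, problem \eqref{eq:opt} is solved approximately by
\emph{Orthogonal Matching Pursuit} (OMP) \cite{PRK93}. The algorithm starts
from $\vu=\vz$ and an empty index set. While $\vu$ is infeasible, it adds one
greedily chosen new index to the set, and minimizes $J_N$ over the packets
supported in the enlarged set. The proof above covers this case too, and so
yields \cite[Theorem~5.1]{NQO12} under a weaker condition on $\E$.

\begin{thm}
\label{thm:feasible}
Let Assumption~\ref{ass:dropouts} hold, let $Q>0$, and let $P>0$ solve
\eqref{eq:riccati}. Let $W=P-Q+\E$, where
\begin{equation}
 0<\E<Q.
 \label{eq:simple}
\end{equation}
Then feasible packets exist at every state, and any choice of feasible packets
gives \eqref{eq:rate} with $\gamma=\lambda_{\max}(WP^{-1})<1$. In particular,
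this holds for the packets computed by OMP.
\end{thm}

\begin{proof}
Condition \eqref{eq:simple} gives $W<P$ and so replaces Step~2. Steps~1 and~3
use no property of the transmitted packets other than feasibility. OMP stops
only at a feasible packet. It does stop, because an $N$-th iteration would
minimize $J_N$ over all of $\R^N$, and a feasible packet exists.
\end{proof}

By Step~2, condition 4 of Theorem~\ref{thm:stability} implies
\eqref{eq:simple}. It even forces $\E<Q/c$, so \eqref{eq:simple} is strictly
weaker whenever $N\geq2$ and $\rho>0$.

\section{Examples}
\label{sec:examples}
Two examples show that the upper inequality in \eqref{eq:simple} must be
strict. In both, $\E=Q$, so that $W=P$, and no packet is lost.

\subsection{Feasible Packets}
Take any plant \eqref{eq:plant}, any $Q>0$ and any $N$. The quadratic
$u\mapsto\|A\vx+Bu\|_P^2$ is unbounded, and its minimum is at most
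$\|\vx\|_P^2$. Hence some $u'_0$ gives $J_1=\|\vx\|_P^2$. Setting
$u'_i=K\vx'_i$ for $i\geq1$ gives $J_N=J_1$, so the packet is feasible. With
these packets, $\|\vx(k)\|_P$ is constant. They remain feasible for $\E\geq Q$.
Consequently, for $\E=\theta Q$ with $\theta>0$, all choices of feasible
packets are stabilizing if and only if $\theta<1$.

\subsection{Sparsest Packets}
Take $n=1$ and $A=B=Q=1$, so that $P=W=1$, and let $x\neq0$. If $N=1$, the zero
packet solves \eqref{eq:opt}. If $N\geq2$, the zero packet has $J_N=Nx^2$ and
is infeasible, whereas $[0,-x,0,\ldots,0]^\top$ has $J_N=x^2$ and therefore
solves \eqref{eq:opt}. In both cases the first entry is zero, and the state
never moves. Thus exact minimizers can also fail to stabilize when $\E=Q$.

\section{Conclusion}
\label{sec:conclusion}
We have derived the stability theorem of \cite{NQO12} from the monotonicity of
the partial costs. For a noise-free plant, a Riccati terminal weight and a
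buffer that never runs out, the condition $0<\E<Q$ makes every choice of
feasible packets exponentially stabilizing. The constants $\rho$, $c_1$ and $c$
therefore need not be computed. A larger $\E$ enlarges the feasible set, and it
would be of interest to quantify the resulting savings in bit-rate.

\begin{thebibliography}{9}

\bibitem{Bem98}
A.~Bemporad, ``Predictive control of teleoperated constrained systems with
unbounded communication delays,'' in \emph{Proc.\ IEEE Conf.\ Decision and
Control}, 1998.

\bibitem{QueNes11}
D.~E. Quevedo and D.~Ne\v{s}i\'c, ``Input-to-state stability of packetized
predictive control over unreliable networks affected by packet-dropouts,''
\emph{IEEE Trans.\ Automat.\ Control}, vol.~56, no.~2, 2011.

\bibitem{NQO12}
M.~Nagahara, D.~E. Quevedo, and J.~\O stergaard, ``Packetized predictive
control for rate-limited networks via sparse representation,'' in
\emph{Proc.\ IEEE Conf.\ Decision and Control}, 2012, pp.~1362--1367;
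arXiv:1308.0002.

\bibitem{NQO14}
M.~Nagahara, D.~E. Quevedo, and J.~\O stergaard, ``Sparse packetized predictive
control for networked control over erasure channels,'' \emph{IEEE Trans.\
Automat.\ Control}, vol.~59, no.~7, pp.~1899--1905, 2014. Numbering follows
arXiv:1307.8242.

\bibitem{BNO19}
M.~Barforooshan, M.~Nagahara, and J.~\O stergaard, ``Sparse packetized
predictive control over communication networks with packet dropouts and time
delays,'' in \emph{Proc.\ IEEE Conf.\ Decision and Control}, 2019,
pp.~8272--8277.

\bibitem{BNO21}
M.~Barforooshan, M.~Nagahara, and J.~\O stergaard, ``Sparse packetized
predictive control of disturbed plants over channels with data loss,''
arXiv:2108.08681, 2021.

\bibitem{Ber}
D.~P. Bertsekas, \emph{Dynamic Programming and Optimal Control}. Athena
Scientific, 1995.

\bibitem{GPSW10}
L.~Gr\"une, J.~Pannek, M.~Seehafer, and K.~Worthmann, ``Analysis of
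unconstrained nonlinear MPC schemes with time varying control horizon,''
arXiv:1006.2529, 2010.

\bibitem{PRK93}
Y.~C. Pati, R.~Rezaiifar, and P.~S. Krishnaprasad, ``Orthogonal matching
pursuit: Recursive function approximation with applications to wavelet
decomposition,'' in \emph{Proc.\ Asilomar Conf.\ Signals, Systems and
Computers}, 1993.

\end{thebibliography}
\end{document}
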